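# Intermediate Layer Optimization Needs Long Random Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Intermediate Layer Optimization (ILO) enlarges the range of a generator by an $\ell_1$ ball in a hidden layer of width $p$. The cost in measurements is logarithmic in $p$. We show that the cost in randomness can be exponentially larger.

Consider a distribution over $m\times n$ matrices that is fixed in advance and must satisfy the set-restricted eigenvalue condition for each generator with given Lipschitz constants. For $m$ between the usual sample size and $n/8$, and radii above a constant threshold, we determine how many random bits it needs, up to constant factors and an additive $O(\log n)$. The answer is the metric entropy of the search space at scale $\delta\sqrt{m/n}$, where $\delta$ is the target error. When $n\ge mp$ this is $\Omega(p)$ bits. Below that bound, ILO's measurement optimum fails on a ReLU generator of size polynomial in that of the matrix sampler.

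We also show that Gordon's escape theorem takes $\Theta(n)$ random bits in codimension $m\le n/8$, and that ILO's $\sqrt p$ error term is unavoidable for separable Gaussian measurements when $n\ge p^2$ and $\sqrt p\le m\le p/34$.

## 1 Introduction

We ask how far the measurement matrices of generative compressed sensing can be compressed. In the CSGM framework of Bora et al. (2017), a signal near the range of a Lipschitz generator with $k$ inputs is recovered from roughly $k$ Gaussian measurements. Daras et al. (2021) introduced ILO, which also searches a small $\ell_1$ ball in a hidden layer of width $p$. Their analysis charges only $O(K^2\log p)$ extra measurements for a ball of normalized radius $K$.

Dense matrices are too large to store at high resolution. Daras et al. therefore propose signed partial circulant matrices, which are described by $2n$ numbers. It is natural to expect much shorter descriptions. Their proof rests on the Johnson–Lindenstrauss (JL) lemma for a net, and JL maps can be generated from a seed little longer than the logarithm of the net size and the dimension (Kane et al., 2011).

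This expectation is correct for CSGM, for deviations added to the output, and for sparse deviations in a hidden layer. We show that it is false for ILO. At fine scales, an $\ell_1$ ball has room to spell out a long seed. The remaining layers can read that seed and move the output into the kernel of the corresponding matrix.

### 1.1 Our Contributions

All results concern matrix distributions chosen before the generator, under the assumptions of Section 2.1.

1. We prove a lower bound on the seed length, and hence the description length, of matrices for ILO (Theorem 1). It is at least a constant times $\min\{p,K^2n/m\}$. It is unconditional and applies to cryptographic pseudorandom generators too.
2. We match the bound up to a constant factor and an additive $O(\log n)$, once $m$ exceeds the usual sample size. We also give a polynomial-time sampler, which is optimal in the regime of Remark 3 (Theorem 2).
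3. We separate $\ell_1$ from $\ell_0$ deviations. The two extended ranges are within distance $\delta$ of each other, yet their seed lengths can differ exponentially (Proposition 1).
4. We show that $\Theta(n)$ random bits are necessary and sufficient for Gordon's escape theorem, up to the constant in its width condition (Corollary 1).
5. For separable Gaussian measurements with $n\ge p^2$ and $\sqrt p\le m\le p/34$, we show that an additive error of order $\delta K\sqrt p/m$ is unavoidable. It is attained, up to $O(\delta)$, above the usual sample size (Theorem 3).

## 2 Construction

### 2.1 Setting

Let $G_1:\mathbb R^k\to\mathbb R^p$ be $L_1$-Lipschitz and $G_2:\mathbb R^p\to\mathbb R^n$ be $L_2$-Lipschitz. We call such a pair a *generator*. Its *extended range* is
$$S=G_2\big(G_1(B_2^k(r_1))\oplus B_1^p(r_2)\big),$$
where $B_q^d(r)$ is the $\ell_q$ ball of radius $r$ in $\mathbb R^d$ and $\oplus$ is the Minkowski sum. A *measurement optimum* for a signal $x$ is a minimizer $\tilde x$ of $\|Ax-A\tilde x\|$ over $S$. This is the estimator analyzed by Daras et al.

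For a target error $\delta>0$, put
$$R=L_1L_2r_1/\delta,\qquad K=L_2r_2/\delta .$$
We assume throughout that $1\le k\le p$, that $m\le n/8$, and that $R,K\ge C_0$ for a large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Unmarked norms are Euclidean or operator norms.

A random matrix *uses $b$ bits* if it equals $A_\omega$ for a random seed $\omega\in\{0,1\}^b$. Our lower bounds allow any distribution of the seed. Our constructions use the uniform one.

### 2.2 Approach

A typical unit vector $y$ is within $O(\sqrt{m/n})$ of the kernel of a given $m\times n$ matrix. We can therefore fix one $y$ that is this close to $\ker A_\omega$ for almost all seeds.

Our extended range has the shape of a broom. Its handle is a segment of length about $\delta$ in direction $y$. At the end of the handle there is a bristle for each of these seeds, of length about $\delta\sqrt{m/n}$, whose tip lies in $\ker A_\omega$. The matrix $A_\omega$ cannot distinguish its own tip from the origin.

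To draw the broom, a Lipschitz map needs one small ball per seed in its domain. The number of seeds it can defeat is thus the packing number of the search space at the scale of the bristles.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Definition 1** (Bora et al., 2017). A matrix $A$ satisfies S-REC$(S,\gamma,\Delta)$ if $\|A(x-x')\|\ge\gamma\|x-x'\|-\Delta$ for all $x,x'\in S$.

For $s>0$ and $\lambda\ge1$, define
$$h(s)=\begin{cases}s\log(ep/s),&s\le p,\\ p\log(es/p),&s\ge p,\end{cases}\qquad H(\lambda)=k\log(R^2\lambda)+h(K^2\lambda).$$
Up to constants, $H(\lambda)$ is the metric entropy of $B_2^k(R\delta)\times B_1^p(K\delta)$ at scale $\delta/\sqrt\lambda$. For $K\le\sqrt p$ we have $H(1)\le 2k\log R+K^2\log p$, which is the sample size of Daras et al.

Since $0\le sh'(s)\le\min\{h(s),p\}$, both functions are increasing, and for $\mu\ge1$,
$$h(\mu s)\le\mu h(s),\qquad H(\mu\lambda)\le\min\{\mu H(\lambda),\ H(\lambda)+2p\log\mu\}.\tag{1}$$

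### 3.2 The seed length of Intermediate Layer Optimization

About $H(1)$ measurements suffice for ILO. The number of random bits is governed by $H(n/m)$.

**Theorem 1** (Lower bound). *Let $A$ use $b\le cH(n/m)$ bits, and let $0\le\eta\le\delta$. There is a generator with $\operatorname{dist}(0,S)=\eta$ for which, with probability at least $1-e^{-m}$:*

*(a) the set $S$ contains a point of $\ker A$ of norm at least $\delta$;*

*(b) if $\eta>0$ and $A\ne0$, every measurement optimum for the signal $x=0$ has error at least $\delta$.*

*If $b\le c\,h(K^2n/m)$, we may take $G_1=0$, and no condition on $R$ is needed. If in addition the matrices $A_\omega$ are rational and computed from $\omega$ by a Boolean circuit of size $Q$, we may take $G_2$ to be a ReLU network with real weights and size $\operatorname{poly}(Q,n,p,K)$.*

With $\eta=0$, part (a) gives two points of $S$ at distance at least $\delta$ with equal measurements. So S-REC$(S,1/2,\delta/4)$ fails, and no decoder recovers all of $S$ with error below $\delta/2$. With small $\eta>0$, part (b) rules out an error bound $C'\operatorname{dist}(x,S)+\delta/2$ for the measurement optimum, whatever the constant $C'$.

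**Theorem 2** (Upper bound). *Let $m\ge CH(1)$. There is a random matrix $A$ using $O(H(n/m)+\log n)$ bits with the following property. For each generator and each $x\in\mathbb R^n$, with probability at least $1-e^{-H(1)}$, the matrix satisfies S-REC$(S,1/2,\delta/4)$ and every measurement optimum obeys*
$$\|x-\tilde x\|\le 9\operatorname{dist}(x,S)+\delta/2 .$$
*The same guarantee is achieved by a sampler that runs in time $\operatorname{poly}(n)$ and uses $O(t_0\log(2+n/t_0))$ bits, where $t_0=\min\{H(n/m),\,p+H(1)\}$. This is always $O(n)$ bits.*

The sampler outputs a list of plane rotations whose product determines $A$.

**Remark 1** (Sharpness). Since $\log(n/m)\le H(n/m)$, the optimal seed length is $\Theta(H(n/m))$ whenever $CH(1)\le m\le e^{H(1)}$. For example, take $K^2=k$, $R\le p^{O(1)}$ and $m=\Theta(k\log p)$. Then $\Omega(\min\{p,n/\log p\})$ bits are needed, even when $m$ is logarithmic. For $p\ge n$, a description length linear in $n$, as for circulant matrices, is thus optimal up to a factor $\log p$.

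**Remark 2** (Larger errors). Theorem 1 holds for every $\delta$, so it also applies to weaker guarantees. Take $\delta=L_2r_2/C_0$ and $n\ge mp$. Then $cp$ bits still leave an error of $\Omega(L_2r_2)$. This is the order of the error incurred by ignoring the deviations altogether.

**Remark 3** (The explicit sampler). Suppose $K\le\sqrt p$, $k\log R\le p$ and $n\ge p(m/K^2)^2$. Then $t_0\le4p$, while $h(K^2n/m)\ge\frac12p\log(en/p)$. The polynomial-time sampler therefore has the optimal seed length $\Theta(p\log(en/p))$.

The lower bound needs both a nonlinear $G_2$ and deviations that are not sparse.

**Proposition 1.** *Let $K\le\sqrt p$ and $m\ge CH(1)$. The guarantee of Theorem 2 can be achieved with $O(k\log(Rn)+K^2\log(pn))$ bits in either of these cases:*

*(a) in the definition of $S$, only vectors of $B_1^p(r_2)$ with at most $\lceil K^2\rceil$ nonzero entries are allowed;*

*(b) only affine maps $G_2$ are allowed.*

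Case (b) includes $\ell_1$-bounded deviations at the output, the relaxation used by Dhar et al. (2018). In case (a), Maurey's method shows that every point of the full extended range is within $\delta$ of the sparse one. A decoder that searches only sparse deviations thus recovers each fixed signal from a short seed, with additive error $O(\delta)$.

Our arguments also apply beyond generative models. Write $\mathcal G(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$ for the Gaussian width. Gordon (1988) proved that a uniformly random subspace of codimension $m$ is likely to miss any fixed $X\subset\mathbb S^{n-1}$ with $\mathcal G(X)\le c\sqrt m$.

**Corollary 1** (Gordon's theorem takes $\Theta(n)$ bits). *Let $C\le m\le n/8$.*

*(a) If $A$ uses $b$ bits, some finite $X\subset\mathbb S^{n-1}$ with $\mathcal G(X)\le6\sqrt{mb/n}$ meets $\ker A$ with probability at least $1-e^{-m}$.*

*(b) There is a polynomial-time sampler using $O(n)$ bits such that, for each $X\subset\mathbb S^{n-1}$ with $\mathcal G(X)\le c\sqrt m$, we have $\inf_{x\in X}\|Ax\|\ge1/4$ with probability at least $1-e^{-cm}$.*

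### 3.3 Sketch of the proof

Theorem 1 implements the broom. We place the seeds in the $\ell_1$ ball by an error-correcting code, so that a network can decode the seed and compute the bristle.

For Theorem 2, we use matrices of norm $\sqrt{n/m}$. Displacements shorter than $\delta\sqrt{m/n}$ are then harmless, and chaining can stop at that scale. The chain involves only events of probability at least $e^{-O(H(n/m))}$. A sample space of size $e^{O(H(n/m))}\operatorname{poly}(n)$ reproduces these tail bounds for all vectors at once. The explicit sampler derandomizes Kac's random walk on the sphere.

### 3.4 S-REC for separable matrices

Another way to save memory is to use separable rows. View signals as $\nu\times\nu$ matrices with the Frobenius norm, so that $n=\nu^2$. Let $(AX)_i=m^{-1/2}g_i^\top Xg_i'$, with independent standard Gaussian vectors $g_i,g_i'$.

**Theorem 3.** *For these measurements:*

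*(a) If $m\ge CH(1)$, then for each generator, S-REC$(S,1/2,C\delta(1+K\sqrt p/m))$ holds with probability at least $1-e^{-H(1)}$.*

*(b) If $\nu\ge p\ge34m$, there is a generator with $0\in S$ such that, with probability at least $1-4e^{-m/2}$, the set $S$ contains a point of $\ker A$ of norm at least $cK\delta\min\{1,\sqrt p/m\}$.*

At $m\asymp K^2\log p\ge\sqrt p$, the lower bound has order $\delta\sqrt p/(K\log p)$. Up to logarithms, this is the additive term that Daras et al. obtain for dense Gaussian matrices. Theorem 2 shows that suitable matrices avoid this term. Separable matrices do not.

**Related Work.** Kamath et al. (2019) and Liu and Scarlett (2020) prove lower bounds on the number of measurements in CSGM. We borrow from the former the idea of routing a Lipschitz generator through prescribed points. Freksen and Larsen (2017) bound the number of rows of circulant JL maps from below. These works do not bound seed length. Our use of a vector close to the kernel follows the proof of Cohen et al. (2009) that deterministic $\ell_2/\ell_2$ recovery needs $\Omega(n)$ rows. The failure of restricted isometry for rank-one measurements, which underlies Theorem 3(b), is discussed by Cai and Zhang (2015).

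Artstein-Avidan and Milman (2006) reduced the randomness in several geometric constructions, reaching $O(n\log n)$ bits for almost Euclidean sections of the cross-polytope. For that body, Lovett and Sodin (2008) reached $O(n)$ bits and Guruswami et al. (2008) a sublinear number. Corollary 1 shows that a sublinear bound is impossible for general sets. When the set is given in advance, Borst et al. (2021) derandomize Gordon's embedding theorem completely.

The passage from tail bounds to Gordon-type theorems is due to Klartag and Mendelson (2005) and Oymak et al. (2018). Lemma 6 is a truncated form of their argument. Kothari and Meka (2015) use orthogonal designs for dimension reduction. The designs of O'Donnell et al. (2023) use $O(t\log n)$ bits for degree $t$, or $O(n\log n)$ at the degree needed for Corollary 1. We apply their amplification theorem to polynomials on the sphere, which replaces $\log n$ by $\log(2+n/t)$. We know of no earlier seed-length lower bound for ILO, and no linear one for Gordon's theorem.

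## 4 Conclusions and Future Work

The randomness that ILO needs is set by a scale much finer than the one that sets its sample size. A small $\ell_1$ ball is cheap at the coarse scale and expensive at the fine one. Restricting the search to sparse deviations removes this cost.

Our hard generators are worst-case constructions. Their Lipschitz constants are the true ones, not products of layer norms, and we make no claim about trained networks. We also leave open whether a polynomial-time sampler attains $O(H(n/m)+\log n)$ bits for all parameters.

## 5 Appendix

### 5.1 Proofs

Rescaling the input, hidden and output spaces, we assume $\delta=L_1=L_2=1$. Then $r_1=R$ and $r_2=K$. Put
$$T=B_2^k(R)\times B_1^p(K),\qquad F(a,v)=G_2(G_1(a)+v).$$
The map $F$ is $\sqrt2$-Lipschitz and $F(T)=S$. Standard concentration and volume estimates are as in Vershynin (2018).

#### 5.1.1 Metric entropy

**Lemma 1.** *For $\lambda\ge1$ there are a set $M_\lambda\subset T$ and a set $W_\lambda$ of unit vectors in $\mathbb R^p$, both of size at most $e^{CH(\lambda)}$, and a map $\pi_\lambda(a,v)=(a',v')$ from $T$ to $M_\lambda$ such that*
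$$\|a-a'\|\le\lambda^{-1/2},\qquad\|v-v'\|\le\lambda^{-1/2},\qquad v-v'\in6\lambda^{-1/2}\operatorname{conv}W_\lambda .$$
*Each fibre of $\pi_\lambda$ has Gaussian width at most $C\sqrt{H(\lambda)/\lambda}$.*

*Proof.* The first factor of $T$ has a $\lambda^{-1/2}$-net of size at most $(3R\sqrt\lambda)^k$. Let $s=\lceil K^2\lambda\rceil$. Each $v\in B_1^p(K)$ is the mean of a random element of $\{0,\pm Ke_1,\dots,\pm Ke_p\}$. Averaging $s$ independent copies shows that some average $v'$ of $s$ such elements is within $K/\sqrt s$ of $v$. This is Maurey's method. There are at most $\binom{2p+s}{s}\le e^{Ch(s)}$ averages.

Split $v-v'$ into blocks of $s$ coordinates, in decreasing order of magnitude. The norms of the blocks sum to at most
$$\|v-v'\|+\|v-v'\|_1/\sqrt s\le3\lambda^{-1/2}.$$
Let $W_\lambda$ be the union of minimal $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{s,p\}$. It has size at most $e^{Ch(s)}$, and $2\operatorname{conv}W_\lambda$ contains the unit ball of each such subspace. This proves the inclusion.

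A fibre lies in a translate of $B_2^k(\lambda^{-1/2})\times6\lambda^{-1/2}\operatorname{conv}W_\lambda$. Its width is therefore at most $\lambda^{-1/2}(\sqrt k+6\sqrt{2\log|W_\lambda|})$. ∎

From now on, let $\rho=40\sqrt{m/n}$. Note that $\rho<15$.

**Lemma 2.** *If $b\le c\,h(K^2n/m)$, there are $\tau>0$ and points*
$$z_\omega=50e_1+\tau\zeta_\omega\in B_1^p(K),\qquad\omega\in\{0,1\}^b,$$
*with the following properties. The vector $\zeta_\omega$ has integer entries in $[0,2+K\sqrt n]$ and is computable from $\omega$ in polynomial time. If $\|z-z_\omega\|\le2\rho$, a polynomial-time decoder recovers $\omega$ from any integer vector that agrees with $\zeta_\omega$ at all $i$ with $|z_i-z_{\omega,i}|<\tau/4$. In particular, the closed balls of radius $2\rho$ around the $z_\omega$ are disjoint.*

*Proof.* There is an absolute $\alpha>0$ such that, for every length $\ell$, some binary code has at least $\alpha\ell$ message bits and corrects fewer than $\alpha\ell$ errors, with polynomial-time encoding and decoding. One may use Justesen's codes (1972), padded to the required length, and the trivial code for bounded $\ell$. Interleaving $a$ copies gives a code over $2^a$ symbols that carries at least $\alpha a\ell$ bits and corrects fewer than $\alpha\ell$ symbol errors.

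Let $r=K/2$ and $\sigma=c_1K^2n/m$, with $c_1$ a small constant. We have $\sigma\ge1$ because $K\ge C_0$. We turn codewords into vectors $\zeta$ as follows.

- If $\sigma\le p/2$, take $\ell=\lfloor\sigma\rfloor$, $a=\lfloor\log_2(p/\ell)\rfloor$ and $\tau=r/\ell$. Write each symbol as a standard basis vector in its own block of $2^a$ coordinates.
- If $\sigma>p/2$, take $\ell=p$, $a=\max\{1,\lfloor\frac12\log_2(\sigma/p)\rfloor\}$ and $\tau=r/(p2^a)$. Write each symbol as one coordinate in $\{0,\dots,2^a-1\}$.

In both cases $\|\tau\zeta\|_1\le r$, $\tau^2\ell\ge r^2/(8\sigma)$ and $a\ell\ge c\,h(\sigma)$. By (1), the code carries at least $c\,h(K^2n/m)$ bits. The points lie in $B_1^p(K)$ because $K\ge100$.

We have $\rho^2=6400c_1r^2/\sigma$. If $\|z-z_\omega\|\le2\rho$, the number of coordinates that differ by at least $\tau/4$ is at most $64\rho^2/\tau^2\le Cc_1\ell$. For small $c_1$ this is below $\alpha\ell$. Each such coordinate spoils at most one symbol, so decoding succeeds.

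Finally, decoding the nearest-integer rounding of $(z-50e_1)/\tau$ identifies any ball that contains $z$. Hence the balls are disjoint. ∎

#### 5.1.2 Proof of the lower bound

**Lemma 3.** *Let $A$ use $b$ bits. There are a unit vector $y$, a set $I$ of seeds of probability at least $1-e^{-m}$, and vectors $x_\omega\in\ker A_\omega$ such that*
$$\|x_\omega-y\|\le\sqrt{6m/n}\qquad(\omega\in I),$$
*and $A_\omega y\ne0$ whenever $A_\omega\ne0$. Under the circuit hypothesis of Theorem 1, a circuit of size $\operatorname{poly}(Q,n)$ decides membership in $I$ and outputs $x_\omega$ exactly in fixed-point binary.*

*Proof.* Let $\Pi_\omega$ project onto the row space of $A_\omega$. For $y$ uniform on the sphere and $\beta>1$, Dasgupta and Gupta (2003, Lemma 2.2) give
$$\Pr\big[\|\Pi_\omega y\|^2\ge\beta m/n\big]\le e^{m(1-\beta+\log\beta)/2}.$$
For $\beta=5$ this is less than $e^{-m}$. Almost every $y$ avoids the kernels of all nonzero $A_\omega$. By Fubini's theorem, some such $y$ has $\|\Pi_\omega y\|^2\le5m/n$ with probability at least $1-e^{-m}$ over $\omega$.

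Round $y$ to a vector $y'$ with $O(\log n)$ bits per entry and $\|y-y'\|\le0.01/\sqrt n$. Let
$$I=\{\omega:\|\Pi_\omega y'\|\le2.3\sqrt{m/n}\}.$$
This set contains all the seeds above. Any $x_\omega\in\ker A_\omega$ within $0.01/\sqrt n$ of $y'-\Pi_\omega y'$ satisfies the required bound, since $2.32<\sqrt6$.

For rational matrices, Gaussian elimination decides membership in $I$ in polynomial time. It also writes $y'-\Pi_\omega y'=u/d$, with an integer vector $u$ and a positive integer $d$. Take $x_\omega=2^{-B}\lfloor2^B/d\rfloor u$ for a sufficiently large, polynomially bounded $B$. ∎

*Proof of Theorem 1.* **Placing the seeds.** One of the two terms of $H(n/m)$ is at least half of the total. It therefore suffices to treat two cases.

If $b\le c\,h(K^2n/m)$, take $G_1=0$ and the points of Lemma 2.

If $b\le ck\log(R^2n/m)$, take $G_1(a)=(a,0)$. By volume, the half ball $\{a\in B_2^k(R/2):a_1\ge0\}$ contains at least $\frac12(R/(8\rho))^k$ points at mutual distances greater than $4\rho$. For $R\ge C_0$ this is at least $(R^2n/m)^{k/4}\ge2^b$. Translate these points by $50e_1$.

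In both cases $G_1(B_2^k(R))\oplus B_1^p(K)$ contains $0$ and points $z_\omega$ with first coordinate at least $50$, whose closed $2\rho$-balls are disjoint.

**The generator.** Let $\xi$ be uniform on a four-wise independent family of $O(p^2)$ sign vectors (Alon et al., 1986), and set $N(z)=\mathbb E|\langle\xi,z\rangle|$. Since $\mathbb E\langle\xi,z\rangle^4\le3\|z\|^4$, Hölder's inequality gives $\|z\|/\sqrt3\le N(z)\le\|z\|$. With $y,I,x_\omega$ from Lemma 3, define
$$\phi(z)=\min\{8,\max\{\eta,z_1/2\}\},\qquad\psi_\omega(z)=\big(1-N(z-z_\omega)/\rho\big)_+,$$
$$G_2(z)=\phi(z)\,y+8\sum_{\omega\in I}\psi_\omega(z)\,(x_\omega-y).\tag{2}$$

The first term is $1/2$-Lipschitz. The $\psi_\omega$ have disjoint compact supports, contained in the $2\rho$-balls. The second term is therefore locally, and hence globally, Lipschitz with constant $8\sqrt{6m/n}/\rho<1/2$. So $G_2$ is $1$-Lipschitz.

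On the support of $\psi_\omega$ we have $z_1\ge50-2\rho>16$, so $\phi=8$ there. Every value of $G_2$ is thus of one of two kinds:

- a point $\theta y$ with $\eta\le\theta\le8$;
- a point of a segment $[8y,8x_\omega]$, which has norm at least $8(1-\sqrt{3/4})>1$.

Since $G_2(0)=\eta y$, we get $\operatorname{dist}(0,S)=\eta$. For $\omega\in I$ we have $G_2(z_\omega)=8x_\omega\in\ker A_\omega$, which proves (a).

For such a seed, the measurement optima for $x=0$ are exactly the points of $S\cap\ker A_\omega$. If $\eta>0$ and $A_\omega\ne0$, none of them is of the first kind. This proves (b).

**The network.** We are in the case of Lemma 2. ReLU networks compute $\phi$, $N$, minima and maxima exactly. They also compute Boolean gates on inputs in $\{0,1\}$, and the product $\psi\beta=(\psi+\beta-1)_+$ of $\psi\in[0,1]$ with a bit $\beta$.

Only rounding needs care, because it is discontinuous. We take a median over shifted roundings, a device also used by Lu et al. (2021). Choose disjoint closed intervals $J_1,\dots,J_{2p+1}\subset(1/4,3/4)$ of positive length, and write $u=(z-50e_1)/\tau$. Subnetwork $j$ does the following.

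1. For each coordinate $i$ and each integer $0\le l\le2+K\sqrt n$, it evaluates at $u_i$ the ramp that rises from $0$ to $1$ across $l+J_j$.
2. It reads these values as a unary integer vector and runs the decoder of Lemma 2, arranged so that it always outputs some seed $\omega$.
3. It computes $z_\omega$, the bit $\mathbf 1_{\omega\in I}$, and the digits of the positive and negative parts of $x_\omega$.
4. It outputs $\mathbf 1_{\omega\in I}\,\psi_\omega(z)(x_\omega-y)$.

Call $j$ *clean* at $z$ if no $u_i$ has fractional part in $J_j$. For a clean $j$, all ramp values are bits, and each coordinate within $1/4$ of an integer in $[0,2+K\sqrt n]$ is rounded to that integer.

If $\psi_{\omega'}(z)>0$ for some seed $\omega'$, a clean subnetwork therefore decodes $\omega=\omega'$. If there is no such seed, its output is zero whatever seed it decodes. In both cases it outputs the sum in (2).

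Each coordinate spoils at most one $j$, so at least $p+1$ subnetworks are clean. The coordinatewise median of the outputs thus equals the sum in (2) at every $z$. A sorting network computes this median, and the total size is polynomial. ∎

#### 5.1.3 S-REC from short seeds

Call a random matrix $A$ *$t$-regular* if $\|A\|\le\sqrt{n/m}$ always and, for all unit $x$ and $1\le u\le t$,
$$\Pr\Big[\big|\|Ax\|-1\big|>C_1\sqrt{u/m}\Big]\le e^{-u}.$$
Here $C_1\ge1$ is an absolute constant, large enough for the next two lemmas. An $n$-regular matrix is $t$-regular for every $t$, because the event is empty for $u\ge n$.

Let $P$ keep the first $m$ coordinates. For $y$ uniform on the sphere, concentration of measure and $\mathbb E\|Py\|^2=m/n$ give
$$\Big\|\sqrt{n/m}\,\|Py\|-1\Big\|_{L^u}\le C\sqrt{u/m}\qquad(u\ge1).\tag{3}$$

**Lemma 4.** *For $t\ge1$ there is a $t$-regular matrix using $O(t+\log n)$ bits.*

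*Proof.* We may assume that $t\le n$ is an integer. Draw $N$ independent matrices $\sqrt{n/m}\,PU_i$, with $U_i$ Haar orthogonal.

Fix a unit $x$ and an integer $1\le u\le t$. By (3), each matrix has $|\|Ax\|-1|>C\sqrt{u/m}$ with probability at most $e^{-u}/2$. By Chernoff's bound, the fraction of such matrices exceeds $e^{-u}$ with probability at most $\exp(-Ne^{-t}/6)$.

Take a union bound over $u$ and over an $n^{-1/2}$-net of the sphere of size at most $(3\sqrt n)^n$. It succeeds for a power of two $N=O(e^tn\log n)$. Fix such a sample, and let $A$ be a uniform member. Passing from the net to any unit vector changes $\|Ax\|$ by at most $m^{-1/2}$. This, and rounding $u$ up, affect only the constant. ∎

The explicit construction uses two published results.

- **Kac's walk** (Carlen et al., 2003). Average a function over a rotation by a uniform angle in a uniform coordinate plane. This operator on $L^2(\mathbb S^{n-1})$ is positive semidefinite and has spectral gap $\frac{n+2}{2n(n-1)}$.
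- **Amplification** (O'Donnell et al., 2023, Theorem 1.3, building on Rozenman and Vadhan, 2005). Given $d$ and $\gamma,\varepsilon\in(0,1/2]$, there is a strongly explicit list of $d\cdot\operatorname{poly}(1/(\gamma\varepsilon))$ words in $d$ symbols and their inverses, each of length $\operatorname{poly}(1/\gamma)\log(1/\varepsilon)$, with this property. If the average of $d$ unitaries has norm at most $1-\gamma$, then the average of the corresponding words has norm at most $\varepsilon$.

**Lemma 5.** *For even $t\ge2$, a sampler using $O(t\log(2+n/t))$ bits and $\operatorname{poly}(n,t)$ time produces a $t$-regular matrix with $(\mathbb E\|Ax\|^t)^{1/t}\le1+C\sqrt{t/m}$ for all unit $x$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $2t$, restricted to the sphere with its uniform probability measure. Its dimension is at most $D=\binom{n+2t}{2t}$. By rotation invariance, its reproducing kernel equals $\dim\mathcal P$ on the diagonal. Hence $\|f\|_\infty\le\sqrt D\|f\|_{L^2}$ for $f\in\mathcal P$.

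Consider the rotations of coordinate planes by multiples of $2\pi/(2t+1)$. These angles average trigonometric polynomials of degree at most $2t$ exactly. So the average of these rotations acts on $\mathcal P$ as Kac's operator. On the mean-zero subspace it has norm at most $1-1/(2n)$.

Apply amplification on this subspace with $\varepsilon=D^{-1/2}$. We obtain a list of $\operatorname{poly}(n,t,D)$ products of plane rotations. For a uniform member $U$, every $f\in\mathcal P$ and every unit $x$,
$$\mathbb Ef(Ux)\le\int f+\sqrt D\,\varepsilon\|f\|_{L^2}\le2\|f\|_{L^2}.$$
Repeating members until the length of the list is a power of two loses at most another factor $2$ for $f\ge0$. The seed length is $O(\log(ntD))=O(t\log(2+n/t))$.

Let $A=\sqrt{n/m}\,PU$. For even $u\le t$, take $f(y)=(\frac nm\|Py\|^2-1)^u$. By (3),
$$\big\|\|Ax\|^2-1\big\|_{L^u}\le4^{1/u}\Big\|\tfrac nm\|Py\|^2-1\Big\|_{L^{2u}}\le C\big(\sqrt{u/m}+u/m\big).$$
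For $a\ge0$ we have $|a-1|\le\min\{|a^2-1|,|a^2-1|^{1/2}\}$. Therefore $\big\|\|Ax\|-1\big\|_{L^u}\le C\sqrt{u/m}$. This gives the moment bound. Rounding $u$ up to an even integer and applying Markov's inequality gives regularity. ∎

We also use Talagrand's majorizing measure theorem (Talagrand, 2014, Chapter 2). Every finite $V\subset\mathbb R^d$ has subsets $V_j$ with $|V_j|\le2^{2^j}$ and
$$\sum_{j\ge0}2^{j/2}\operatorname{dist}(z,V_j)\le C\,\mathcal G(V)\qquad(z\in V).\tag{4}$$

**Lemma 6.** *Let $q\ge1$. Let a finite set $M\subset\mathbb R^d$ be partitioned into at most $e^q$ cells, each of width at most $\varepsilon\sqrt q$. Let $F:M\to\mathbb R^n$ be $\sqrt2$-Lipschitz. If $m\ge Cq$ and $A$ is $t$-regular with $t\ge C(q+\log|M|)$, then S-REC$(F(M),1/2,C\varepsilon)$ holds with probability at least $1-e^{-2q}$.*

*Proof.* Let $j_0$ be least with $2^{j_0}\ge q$. Let $J>j_0$ be least with $2^{2^J}\ge|M|$. Apply (4) in each cell $V$, and replace $V_J$ by $V$. For $z\in V$, let $z^j$ be a nearest point of $V_j$.

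For $j_0\le j\le J$, the points $z^j$ take at most $\exp(2\cdot2^j)$ values as $z$ ranges over $M$. For $j>j_0$, apply regularity with $u=8\cdot2^j$ to all vectors $F(z^j)-F(z^{j-1})$. Also apply it with $u=8\cdot2^{j_0}$ to all differences between the points $F(z^{j_0})$. These values of $u$ are at most $t$. The total failure probability is at most $\sum_{j\ge j_0}e^{-4\cdot2^j}\le e^{-2q}$.

On the remaining event, $m\ge Cq$ ensures that $A$ shrinks distances between the points $F(z^{j_0})$ by at most a factor $2$. Moreover, by (4),
$$\|A(F(z)-F(z^{j_0}))\|\le\frac C{\sqrt q}\sum_{j=j_0+1}^J2^{j/2}\|z^j-z^{j-1}\|\le C\varepsilon .$$
Inequality (4) also gives $\|z-z^{j_0}\|\le C\varepsilon$. The triangle inequality completes the proof. ∎

#### 5.1.4 Proofs of the upper bounds

*Proof of Theorem 2.* Fix a large constant $\lambda_0$. Partition any finite $M\subset T$ by the fibres of $\pi_{\lambda_0}$. By Lemma 1, Lemma 6 applies with $q=CH(\lambda_0)$ and $\varepsilon=C\lambda_0^{-1/2}$. We choose $\lambda_0$ so that the resulting slack is at most $1/8$.

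Thus a $C(H(1)+\log|M|)$-regular matrix satisfies S-REC$(F(M),1/2,1/8)$, except with probability $e^{-2H(1)}$. By the triangle inequality, this implies S-REC$(S,1/2,1/4)$, provided each $z\in T$ has some $z'\in M$ with
$$\|F(z)-F(z')\|\le\tfrac1{24},\qquad\|A(F(z)-F(z'))\|\le\tfrac1{24}.\tag{5}$$

**Using the operator norm.** Take $M=M_\lambda$ with $\lambda=Cn/m$. Then (5) follows from $\|A\|\le\sqrt{n/m}$. By (1), $\log|M|\le CH(n/m)$, so $CH(n/m)$-regularity suffices. Lemma 4 gives the first seed bound. Lemma 5 gives the second when $t_0=H(n/m)$. Also $t_0\le(n/m)H(1)\le n$, which gives the claims about running time and $O(n)$ bits.

**Using moments.** Now suppose $t_0=p+H(1)$. Let $\Lambda\ge\lambda_0$ be a large constant. Put $\lambda_1=\Lambda t_0/H(1)$ and $M=M_{\lambda_1}$, so that $H(\lambda_1)\le\Lambda t_0$. Take $A$ from Lemma 5, where $t$ is $C_2\Lambda t_0$ rounded up to an even integer. Here $C_2$ is a large constant independent of $\Lambda$. This matrix is regular enough for Lemma 6.

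Write $z^j=\pi_{4^j\lambda_1}(z)$. By (1), the number of pairs $(z^j,z^{j+1})$ is at most
$$\exp\big(C(\Lambda t_0+(j+1)p)\big)\le e^{t(1+j/4)}.$$
The two points of each pair are within $C2^{-j}\lambda_1^{-1/2}$ of each other. The $L^t$ norm of a maximum of $N$ variables is at most $N^{1/t}$ times their largest $L^t$ norm. Hence
$$\Big\|\sup_{z\in T}\|A(F(z)-F(z^0))\|\Big\|_{L^t}\le C\sum_{j\ge0}e^{j/4}2^{-j}\,\frac{1+\sqrt{t/m}}{\sqrt{\lambda_1}}\le C\Big(\Lambda^{-1/2}+\sqrt{H(1)/m}\Big).$$
For large $\Lambda$ and large $m/H(1)$, this is at most $1/(24e)$. By Markov's inequality, the second part of (5) holds with $z'=z^0$, except with probability $e^{-t}\le e^{-2H(1)}$. The first part holds because $\lambda_1\ge\Lambda$.

**The error bound.** We conclude as in Bora et al. (2017). Let $\bar x\in S$ be nearest to $x$. By regularity, $\|A(x-\bar x)\|\le2\|x-\bar x\|$, except with probability $e^{-2H(1)}$. Then
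$$\tfrac12\|\tilde x-\bar x\|-\tfrac14\le\|A(\tilde x-\bar x)\|\le2\|A(x-\bar x)\|\le4\|x-\bar x\|.$$
It follows that $\|x-\tilde x\|\le9\|x-\bar x\|+1/2$. The failure probabilities sum to at most $3e^{-2H(1)}\le e^{-H(1)}$. ∎

*Proof of Proposition 1.* We change only the choice of $M$ in (5), and then use Lemma 4.

(a) Take a minimal $c\sqrt{m/n}$-net of the restricted parameter set. Counting supports and using volume bounds gives $\log|M|\le C(k\log(Rn)+K^2\log(pn))$. The operator norm gives (5) on the restricted set.

(b) Take the product of a minimal $c\sqrt{m/n}$-net of $B_2^k(R)$ with the Maurey net from Lemma 1, for a large constant $\lambda$. Its size obeys the same bound. If $B$ is the linear part of $G_2$, then
$$F(z)-F(z')=B(G_1(a)-G_1(a'))+B(v-v').$$
The operator norm of $A$ controls the first term. By regularity and a union bound, $\|ABw\|\le2$ for all $w\in W_\lambda$, except with probability $e^{-2H(1)}$. Convexity then gives $\|AB(v-v')\|\le12\lambda^{-1/2}$, and (5) follows. ∎

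*Proof of Corollary 1.* (a) Take $X=\{x_\omega/\|x_\omega\|:\omega\in I\}$ from Lemma 3. It has at most $2^b$ points, all within $2\sqrt{6m/n}$ of $y$. Therefore
$$\mathcal G(X)=\mathcal G(X-y)\le2\sqrt{6m/n}\,\sqrt{2b\log2}\le6\sqrt{mb/n}.$$

(b) Use Lemma 5 with $t=2n$. The resulting matrix uses $O(n)$ bits and is $t$-regular for every $t$. Let $X'\subset X$ be a finite $\frac18\sqrt{m/n}$-net. Apply Lemma 6 to the identity map, with cells $X'$ and $\{0\}$ and with $q=m/C$. If $\mathcal G(X)\le c\sqrt m$, the slack is at most $1/8$. So $\|Ax\|\ge3/8$ on $X'$, and $\|Ax\|\ge1/4$ on $X$. ∎

#### 5.1.5 Proof of Theorem 3

(a) Define the seminorm $|X|_A=\frac1m\sum_i|g_i^\top Xg_i'|$, which is at most $\|AX\|$. Let $X$ have Frobenius norm one and singular values $\sigma_j$. Then $g^\top Xg'$ has sub-exponential norm at most $C$. By concavity of the square root,
$$1\ge\mathbb E|g^\top Xg'|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_j\sigma_j^2g_j^2\Big)^{1/2}\ge2/\pi .$$
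Bernstein's inequality gives
$$\Pr[|X|_A<1/2]\le e^{-cm},\qquad\Pr[|X|_A>C(1+u/m)]\le e^{-u}.$$

Apply the first bound to all differences in $F(M_1)$. Apply the second to all vectors $F(\pi_{4^{j+1}}z)-F(\pi_{4^j}z)$, with $u=C(H(4^j)+j)$. With probability at least $1-e^{-H(1)}$, all these bounds hold, and then
$$\sup_{z\in T}|F(z)-F(\pi_1z)|_A\le C\sum_{j\ge0}2^{-j}\Big(1+\frac{H(4^j)+j}m\Big)\le C+\frac{CK}m\sum_{j\ge0}\frac{h(s_j)}{\sqrt{s_j}},$$
where $s_j=4^jK^2$. With $\theta=\min\{s/p,p/s\}$, we have $h(s)/\sqrt s=\sqrt{p\theta}\log(e/\theta)$. The last sum is therefore $O(\sqrt p)$. The triangle inequality for $|\cdot|_A$ proves the claim.

(b) Let $d=\lfloor(p-1)/2\rfloor$, so that $d\ge16m$, and let $r=K/(4\sqrt d)$. Write the first $2d+1$ coordinates of $z$ as $(\theta,u,v)$, with $u,v\in\mathbb R^d$. Index the coordinates of $\mathbb R^\nu$ from $0$, and identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$. Let $\Pi$ be the nearest-point projection onto $B_2^d(r)$. Set $G_1=0$ and
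$$G_2(z)=\theta\,e_0e_0^\top-\frac1{2r}\,\Pi(u)\Pi(v)^\top .$$
The two terms lie in orthogonal subspaces, and are $1$-Lipschitz in $\theta$ and in $(u,v)$ respectively. So $G_2$ is $1$-Lipschitz, and $G_2(0)=0$.

Let $\Gamma$ be the $m\times d$ matrix with entries $g_{ij}$, $1\le j\le d$, and let $\gamma=(g_{i0})_{i\le m}$. The bounds $\sigma_{\min}(\Gamma)\ge\sqrt d-2\sqrt m\ge\sqrt d/2$ and $\|\gamma\|\le2\sqrt m$ each fail with probability at most $e^{-m/2}$. When both hold, some $u_0\in\mathbb R^d$ satisfies $\Gamma u_0=\gamma$ and $\|u_0\|\le4\sqrt{m/d}$. Obtain $v_0$ from the $g_i'$ in the same way. Then $e_0e_0^\top-u_0v_0^\top\in\ker A$.

Take
$$\theta=K\min\Big\{\frac12,\frac{\sqrt d}{128m}\Big\},\qquad u=\sqrt{2r\theta}\,u_0,\qquad v=\sqrt{2r\theta}\,v_0,$$
and set any remaining coordinate to zero. Then $\|u\|,\|v\|\le r$, so $\|z\|_1\le K/2+2r\sqrt d=K$. Hence $G_2(z)=\theta(e_0e_0^\top-u_0v_0^\top)$ lies in $S\cap\ker A$ and has norm at least $\theta$. ∎
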